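# Intersections of Residuals: an Infinite Hierarchy of Canonical Non Deterministic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The canonical RFSA of Denis, Lemay and Terlutte takes as states the prime residuals of a language. We ask whether a better canonical automaton is obtained by first combining the residuals with Boolean operations. We show that the choices of operations which are never exponentially worse than the canonical RFSA give a single chain of constructions $A_1,A_2,\dots$, where $A_k$ is built on the intersections of $k$ residuals and $A_1$ is the canonical RFSA. Each level is at most polynomially larger than any lower level, and it can be exponentially smaller, over two letters. The canonical RFSA is thus the least concise of these constructions, and there is no most concise one. As an application, for fixed $k\ge2$, $A_k$ can be learned in polynomial time from a number of examples polynomial in its own size.

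**Key words:** residual languages, canonical automata, state complexity, regular inference.

## 1 Introduction

A learning algorithm is easier to design when its target has a canonical representation, and it can hope for small samples only when this representation is small. Non deterministic automata (NFA) can be small, but their minimal forms are not unique [ADN92]. Denis, Lemay and Terlutte [DLT00, DLT02] found a compromise, the canonical Residual Finite State Automaton (RFSA). It is never larger than the minimal DFA, it is exponentially smaller for $\Sigma^*0\Sigma^n$, and it can be learned [DLT00, DLT04, BHKL09].

Other canonical devices are known: the mirror image of the canonical RFSA of the mirror language, the universal automaton [LS08], the átomaton [BT14], the distromaton [MAMU15] and the minimal xor automaton [VG09]. Each of them is exponentially larger than the canonical RFSA on some languages. Can the step from DFA to RFSA be repeated, with a construction that never loses much against the canonical RFSA and sometimes gains exponentially?

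There is a standard way to produce candidates. One enlarges the family of residuals by Boolean operations and takes as states the members that are not unions of smaller ones. The constructions of [BT14, MAMU15, ZHSS21] close the family completely under the chosen operations. We allow any set of operations, applied once, and in particular the intersection of $k$ residuals. Describing a state by $k$ prefixes is the automaton version of the finite context property of Clark [Cla10] and Yoshinaka [Yos11], who use it to reach more context-free languages. To our knowledge, the sizes of the resulting canonical automata have not been compared.

Let $r_k$ be the number of states of the automaton $A_k$ built on the intersections of $k$ residuals. We prove the following.

- For $m\ge k$, every regular language satisfies $r_m\le r_k^{\lceil m/k\rceil}$ (Theorem 1).
- The complement of $\Sigma^*0^k1\Sigma^n$ has $r_{k+1}=n+k+2$, while $r_1,\dots,r_k$ are exponential in $n$ (Theorem 2). Already $A_2$ can be exponentially smaller than all the devices listed above at once (Corollary 1).
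- Every set of Boolean operations either gives exactly some $A_k$, or is exponentially worse than the canonical RFSA on a fixed family of languages (Theorem 3).

Sect. 2 fixes notation and Sect. 3 defines the automata. The three results are proved in Sect. 4, and Sect. 5 applies them to learning.

## 2 Preliminaries

### 2.1 Languages and Automata

Words are ordered by length, then lexicographically. The *residuals* of a language $L$ are the languages $u^{-1}L=\{v\mid uv\in L\}$. We also write $Lv^{-1}=\{u\mid uv\in L\}$, and $L^R$ for the mirror of $L$. All our languages are regular, so they have finitely many residuals.

Let $A=\langle\Sigma,Q,Q_0,F,\delta\rangle$ be an NFA recognizing $L$, and let $L_q$ be the language accepted from state $q$. Then $u^{-1}L$ is the union of the $L_q$ for $q\in\delta(Q_0,u)$. The automaton is an *RFSA* if every $L_q$ is a residual of $L$. It is *saturated* if $Q_0=\{q\mid L_q\subseteq L\}$ and $\delta(q,a)=\{q'\mid L_{q'}\subseteq a^{-1}L_q\}$ for all $q$ and $a$.

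### 2.2 Families of Languages

Let $\mathcal A$ be a finite family of languages. We write $\langle\mathcal A\rangle$ for the family of all unions of members of $\mathcal A$, the empty union included. A *prime* of $\mathcal A$ is a non empty member that is not a union of strictly smaller members.

Suppose that $L\in\mathcal A$, and that $a^{-1}X\in\mathcal A$ for every $X\in\mathcal A$ and every letter $a$. The *prime automaton* of $\mathcal A$ has the primes as states. A prime $P$ is initial if $P\subseteq L$ and terminal if $\varepsilon\in P$, and $P'\in\delta(P,a)$ if $P'\subseteq a^{-1}P$. The following facts are standard (compare [DLT02, Tam16]).

**Lemma 1.**

1. *Each member of $\langle\mathcal A\rangle$ is the union of the primes it contains.*
2. *If $\langle\mathcal A\rangle=\langle\mathcal B\rangle$, then $\mathcal A$ and $\mathcal B$ have the same primes. In particular, $\mathcal A$ has at most $|\mathcal B|$ primes.*
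3. *In the prime automaton, $L_P=P$ for every state $P$. This automaton is saturated and recognizes $L$.*

*Proof.* The first point follows by induction on inclusion. For the second, a prime of $\langle\mathcal A\rangle$ is a union of members of $\mathcal A$, so it is one of them. Moreover, a union of strictly smaller members of $\langle\mathcal A\rangle$ is a union of strictly smaller members of $\mathcal A$. Hence $\mathcal A$ and $\langle\mathcal A\rangle$ have the same primes. For the third, $av\in P$ holds iff $v$ lies in a prime $P'\subseteq a^{-1}P$. Induction on the length of words gives $L_P=P$, and the rest follows. □

## 3 $k$-RFSA

For $k\ge1$, let
$$\mathcal R_k(L)=\{u_1^{-1}L\cap\dots\cap u_k^{-1}L\mid u_1,\dots,u_k\in\Sigma^*\}.$$
We omit $L$ when it is clear. Words may be repeated, so $\mathcal R_k\subseteq\mathcal R_{k+1}$. Each $\mathcal R_k$ contains $L$ and is closed under $X\mapsto a^{-1}X$.

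**Definition 1.** *The primes of $\mathcal R_k(L)$ are the* $k$-primes *of $L$, and $r_k(L)$ is their number. The prime automaton of $\mathcal R_k(L)$ is denoted by $A_k(L)$.*

**Definition 2.** *An NFA recognizing $L$ is a* $k$-RFSA *if every $L_q$ belongs to $\mathcal R_k(L)$, and every member of $\mathcal R_k(L)$ is a union of languages $L_q$.*

For $k=1$ the second condition always holds. So the 1-RFSA are the RFSA, and $A_1(L)$ is the canonical RFSA. Its minimality property extends to every level.

**Proposition 1.** *$A_k(L)$ is a $k$-RFSA for $L$ with the least possible number of states. Every saturated $k$-RFSA for $L$ with that number of states is isomorphic to it.*

*Proof.* By Lemma 1, $A_k(L)$ is a $k$-RFSA. The state languages of any $k$-RFSA for $L$ generate $\langle\mathcal R_k\rangle$, so they include all the $k$-primes. If there are only $r_k$ states, $q\mapsto L_q$ is a bijection onto the $k$-primes. In a saturated automaton, the state languages determine the initial states, the terminal states and the transitions. □

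*Example 1.* Let $L=\{ab,ac,ba,bc,ca,cb\}$. Its 1-primes are $L,\{b,c\},\{a,c\},\{a,b\},\{\varepsilon\}$. Its 2-primes are $L,\{a\},\{b\},\{c\},\{\varepsilon\}$. The automata $A_1(L)$ and $A_2(L)$ are two non isomorphic minimal NFA for this language [ADN92]. Both are saturated and have their state languages in $\mathcal R_2$, but $A_1(L)$ is not a 2-RFSA. Uniqueness therefore needs the second condition of Definition 2.

We do not remove inaccessible states from $A_k(L)$. Doing so preserves all our upper bounds, as well as the lower bounds of Theorems 2 and 3.

## 4 Comparing the Canonical Automata

In this section $\Sigma=\{0,1\}$, the letters $a,b,c$ are extra markers, and $n\ge1$.

### 4.1 A Polynomial Bound

Distributivity gives $r_2\le r_1^2$ and $r_4\le r_2^2$ at once. It does not directly bound $r_3$ in terms of $r_2$, because the third residual can take exponentially many values. The remedy is to split a 2-prime into its two factors and to merge one of them with the third residual. This exchange resembles the use of reductions of ideals in commutative algebra [NR54].

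**Theorem 1.** *For every regular language and all $m\ge k\ge1$,*
$$r_m\le r_k^{\lceil m/k\rceil}\qquad\text{and}\qquad r_k\le 2^{r_m}.$$

*Proof.* Each $k$-prime is a union of $m$-primes, which gives the second bound. For the first, it is enough to prove
$$r_{j+s}\le r_k\,r_j\qquad\text{whenever } j\ge k \text{ and } 1\le s\le k,$$
and to apply this $\lceil m/k\rceil-1$ times, starting from $j=k$.

For each $k$-prime $P$, fix residuals such that $P=R_1\cap\dots\cap R_k$. Put $P'=R_1\cap\dots\cap R_s$ and $P''=R_{s+1}\cap\dots\cap R_k$, the latter being the set of all words if $s=k$. Let
$$\mathcal B=\{P'\cap Q\mid P\text{ is a $k$-prime and } Q\text{ is a $j$-prime}\}.$$
Then $\mathcal B\subseteq\mathcal R_{j+s}$.

Conversely, write $X\in\mathcal R_{j+s}$ as $Y\cap Z$ with $Y\in\mathcal R_k$ and $Z\in\mathcal R_{j+s-k}$. With $P$ ranging over the $k$-primes contained in $Y$,
$$X=\bigcup_P\bigl(P'\cap(P''\cap Z)\bigr).$$
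The language $P''\cap Z$ is an intersection of $(k-s)+(j+s-k)=j$ residuals, so it is a union of $j$-primes. Thus $X\in\langle\mathcal B\rangle$. It follows that $\langle\mathcal B\rangle=\langle\mathcal R_{j+s}\rangle$, and Lemma 1 gives $r_{j+s}\le|\mathcal B|\le r_kr_j$. □

The next language shows that a polynomial loss does occur. Let
$$T_n=\Sigma^*0\,\Sigma^{n-1}0\,\Sigma^*.$$
For $B\subseteq\{1,\dots,n\}$, let $w_B\in\Sigma^n$ have its zeros exactly at the positions in $B$. Then
$$w_Bw_C\in T_n\iff B\cap C\ne\emptyset. \tag{1}$$

**Lemma 2.** *For all $k\ge1$, $\ \sum_{i=1}^k\binom ni\le r_k(T_n)\le(n+2)^k$.*

*Proof.* Every residual is a union of some of the following $n+2$ residuals: $T_n$, $\Sigma^*$, and $(01^{n-1-i})^{-1}T_n=T_n\cup\Sigma^i0\Sigma^*$ for $0\le i<n$. So $r_1\le n+2$, and Theorem 1 gives the upper bound.

For $1\le|B|\le k$, put $X_B=\bigcap_{i\in B}w_{\{i\}}^{-1}T_n\in\mathcal R_k$. By (1), $w_C\in X_B$ iff $B\subseteq C$. Choose a $k$-prime $P_B\subseteq X_B$ containing $w_B$. If $P_B=P_C$, then $B\subseteq C$ and $C\subseteq B$. So these primes are distinct. □

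For fixed $k$ we get $r_k(T_n)=\Theta(n^k)$. The exponent in Theorem 1 is therefore optimal whenever $k$ divides $m$.

### 4.2 An Exponential Gap at Every Level

The language $\Sigma^*0\Sigma^n$ has few prime residuals because a single prefix can set each of its last positions independently of the others. We replace the letter by a pattern that cannot overlap itself, so that $k+1$ prefixes are needed to do the same. For $k\ge1$, let
$$K=\Sigma^*0^k1\Sigma^n,\qquad N_{k,n}=\Sigma^*\setminus K.$$

Put $I=\{0,\dots,n\}$. For $H\subseteq I$ and $0\le z\le k$, define
$$W(H,z)=\Sigma^*\setminus\Bigl(K\cup\bigcup_{i\in H}\Sigma^{n-i}\cup\bigcup_{j=1}^{z}0^{k-j}1\Sigma^n\Bigr).$$
The removed sets are non empty, and they are pairwise disjoint because of the lengths of their words. None of them contains $0^{n+k+1}$. Hence no $W(H,z)$ is empty, and
$$\begin{aligned}
W(H,z)\cap W(H',z')&=W(H\cup H',\max(z,z')),\\
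W(H,z)\cup W(H',z')&=W(H\cap H',\min(z,z')),\\
W(H,z)\subseteq W(H',z')&\iff H\supseteq H'\text{ and }z\ge z'.
\end{aligned} \tag{2}$$
Call $H$ *sparse* if any two distinct elements of $H$ differ by at least $k+1$.

**Lemma 3.** *Every residual of $N_{k,n}$ is some $W(H,z)$ with $H$ sparse. Conversely, if $H$ is sparse and all its elements are at least $z$, then $W(H,z)$ is a residual.*

*Proof.* For a word $u$, let $H(u)=\{i\in I\mid u\in\Sigma^*0^k1\Sigma^i\}$. Let $z(u)$ be the largest $z\le k$ such that $u$ ends with $0^z$.

- If $|v|\le n$, then $uv\in K$ iff $n-|v|\in H(u)$.
- If $|v|>n$, then $uv\in K$ iff $v\in K$ or $v\in0^{k-j}1\Sigma^n$ for some $1\le j\le z(u)$.

So $u^{-1}N_{k,n}=W(H(u),z(u))$. Occurrences of $0^k1$ cannot overlap, so $H(u)$ is sparse.

For the converse, we build a word $u$ whose positions are numbered $0,\dots,n+k$ from right to left. Write $0$ at the positions $0,\dots,z-1$, and at the positions $i+1,\dots,i+k$ for each $i\in H$. Write $1$ elsewhere. By the hypotheses, position $z$ and all the positions in $H$ carry a $1$. The blocks of zeros just written are therefore the maximal blocks of zeros of $u$. This gives $H(u)=H$ and $z(u)=z$. □

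**Theorem 2.** *Let $k\ge1$.*

1. *For every $m>k$, $\ r_m(N_{k,n})=n+k+2$.*
2. *Every NFA for $N_{k,n}$ whose state languages belong to $\langle\mathcal R_k\rangle$ has at least*
$$(1+1/k)^{\lfloor n/(2k+1)\rfloor}$$
*states. This applies to all RFSA, and to $A_1,\dots,A_k$, trimmed or not.*

*Proof.* 1. Take any $H\subseteq I$ and any $z\le k$. For $0\le j\le k$, let $H_j$ be the set of elements of $H$ congruent to $j$ modulo $k+1$. These sets are sparse, and the elements of $H_k$ are at least $k\ge z$. By Lemma 3 and (2),
$$W(H,z)=W(H_0,0)\cap\dots\cap W(H_{k-1},0)\cap W(H_k,z)\in\mathcal R_{k+1}.$$
So for $m>k$, the family $\mathcal R_m$ consists exactly of all the $W(H,z)$. Now
$$W(H,z)=W(I,z)\cup\bigcup_{i\in I\setminus H}W(I\setminus\{i\},k).$$
The only possible primes are thus the $k+1$ languages $W(I,z)$ and the $n+1$ languages $W(I\setminus\{i\},k)$. By (2), the members strictly contained in any one of them form a chain, possibly empty. So each of them is prime.

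2. A sparse set has at most one element in any interval of $k+1$ consecutive integers. By Lemma 3 and (2), every non empty state language is therefore of the form $L_q=W(H_q,z_q)$, where $H_q$ has at most $k$ elements in any such interval.

Let $t=\lfloor n/(2k+1)\rfloor$, and consider the intervals
$$I_j=\{(2k+1)j,\dots,(2k+1)j+k\}\subseteq I,\qquad 0\le j<t.$$
There are $(k+1)^t$ sets $G$ formed by choosing one element in each $I_j$. Each is sparse, so $W(G,0)$ is a non empty residual. This residual contains some non empty $L_q$, and then $G\subseteq H_q$ by (2). A given $H_q$ contains at most $k^t$ of the sets $G$. So there are at least $(k+1)^t/k^t$ states. □

For instance, the complement of $\Sigma^*01\Sigma^n$ has a canonical 2-RFSA with $n+3$ states, and no RFSA with fewer than $2^{\lfloor n/3\rfloor}$ states. By Theorem 1, such a gap is the largest possible, up to the constant in the exponent.

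The mirror of $N_{k,n}$ has a small DFA. To separate the new automata from all the earlier ones at once, we use
$$M_{k,n}=a\,N_{k,n}\,a\ \cup\ b\,N_{k,n}^R\,b\ \cup\ c\,T_n\,c.$$

**Corollary 1.** *Fix $k\ge1$. Then $A_{k+1}(M_{k,n})$ has $O(n^{k+1})$ states. For both $M_{k,n}$ and its mirror, the following all have $2^{\Omega(n)}$ states: $A_1,\dots,A_k$, the minimal DFA, the universal automaton, the átomaton, the distromaton, and every weighted automaton over a field that computes the characteristic function (in particular, every xor automaton).*

*Proof.* Write $M=M_{k,n}$ and $N=N_{k,n}$. The non empty residuals of $M$ fall into five groups: $M$ itself, $\{\varepsilon\}$, and, for each of the three components, its non empty residuals followed by its marker. Residuals in different groups are disjoint. Hence, for every $j$,
$$r_j(M)=2+r_j(N)+r_j(N^R)+r_j(T_n). \tag{3}$$
The language $N^R$ is the complement of $\Sigma^n10^k\Sigma^*$, so it has at most $n+k+2$ non empty residuals. Theorems 1 and 2 and Lemma 2 now give $r_{k+1}(M)=O(n^{k+1})$, and $r_j(M)=2^{\Omega(n)}$ for $j\le k$. The same holds for $M^R$, which is $M$ with $a$ and $b$ exchanged.

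The minimal DFA and the universal automaton have a state for each non empty residual of $M$, so they have at least $r_1(M)$ states. The átomaton and the distromaton have a state for each non empty residual of $M^R$ [BT14, MAMU15], so they have at least $r_1(M^R)$ states.

Finally, a weighted automaton has at least as many states as the rank of the 0-1 matrix recording whether $cw_Bw_Cc\in M$. By (1), this matrix is the all-ones matrix minus the $n$-th Kronecker power of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. That power is invertible over every field, so the rank is at least $2^n-1$. □

### 4.3 Other Boolean Operations

**Definition 3.** *A* scheme *is a set $\mathcal F$ of Boolean functions, finite or not, which contains the identity and whose members satisfy $f(0,\dots,0)=0$. The family $\mathcal F(L)$ consists of the languages $f(R_1,\dots,R_m)$, where $f\in\mathcal F$ is applied to characteristic functions and each $R_i$ is a residual of $L$ or is empty. The prime automaton of $\mathcal F(L)$ is denoted by $A_{\mathcal F}(L)$.*

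The condition on $f(0,\dots,0)$ discards the words that lie in no residual, which no accessible state can accept. The family $\mathcal F(L)$ is finite and contains $L$. It is closed under $X\mapsto a^{-1}X$, since this map commutes with Boolean operations.

The identity alone gives the canonical RFSA. All conjunctions give the distromaton, and all allowed functions give the átomaton, up to conventions on one inaccessible state.

A *minterm* of a monotone function is a minimal set of variables that makes it true when they are set to 1.

**Theorem 3.** *Let $\mathcal F$ be a scheme.*

1. *Suppose that all functions of $\mathcal F$ are monotone and that their minterms have a largest size $k$. Then $A_{\mathcal F}(L)=A_k(L)$ for every regular language $L$.*
2. *In every other case, consider $L_n=aT_na\cup b\Sigma^*a$. Its canonical RFSA has at most $n+4$ states, whereas $A_{\mathcal F}(L_n)$ has at least $2^n-1$ states, even after trimming.*

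*Proof.* Suppose that a monotone $f\in\mathcal F$ has a minterm of size $k$. Substituting $\emptyset$ for its other variables leaves the intersection of $k$ arguments. So $\mathcal R_k(L)\subseteq\mathcal F(L)$.

1. A monotone function is the disjunction of its minterms, so we also have $\mathcal F(L)\subseteq\langle\mathcal R_k(L)\rangle$. By Lemma 1 the two families have the same primes, hence the same prime automaton.

2. The residuals of $L_n$ are $L_n$, $\{\varepsilon\}$, $\emptyset$, and the languages $Ra$ for $R$ a residual of $T_n$. The last group includes $\Sigma^*a$. Thus $r_1(L_n)\le n+4$.

The language $L_n$ is disjoint from all its other residuals. So each member of $\mathcal F(L_n)$ contains it or is disjoint from it, and $L_n$ is a prime and an initial state. Since $b^{-1}L_n=\Sigma^*a$, every prime contained in $\Sigma^*a$ is accessible. Being non empty, it survives trimming.

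Put $R_B=(aw_B)^{-1}L_n\subseteq\Sigma^*a$. For each non empty $B\subseteq\{1,\dots,n\}$, we define a member $X_B\subseteq\Sigma^*a$ of $\mathcal F(L_n)$.

- Suppose that all functions are monotone, with minterms of unbounded size. Then $\mathcal R_n(L_n)\subseteq\mathcal F(L_n)$, and we take $X_B=\bigcap_{i\in B}R_{\{i\}}$. By (1), $w_Ca\in X_B$ iff $B\subseteq C$.
- Suppose that some $f\in\mathcal F$ is not monotone. Then fixing all its variables but one turns it into negation. Substitute $\Sigma^*a$ for the variables fixed to 1, and $\emptyset$ for those fixed to 0. Substitute $R_{\overline B}$ for the free variable, where $\overline B$ is the complement of $B$. As $f(0,\dots,0)=0$, the result is $X_B=\Sigma^*a\setminus R_{\overline B}$. By (1), $w_Ca\in X_B$ iff $C\subseteq B$.

In both cases, choose a prime $P_B\subseteq X_B$ containing $w_Ba$. The equality $P_B=P_C$ forces both inclusions between $B$ and $C$. So we have $2^n-1$ distinct primes contained in $\Sigma^*a$. □

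## 5 Learning Regular Languages Using $k$-RFSA

Fix $k\ge2$. A *sample* $S$ of $L$ is a pair of finite sets, $S^+\subseteq L$ and $S^-$ disjoint from $L$. Its *size* is the total length of its words. As in [Hig97, DLT00], the learner must succeed on every sample of $L$ that contains a characteristic one. We check that the saving in states carries over to the number of examples.

### 5.1 A Characteristic Sample

A *label* is a tuple $x=(u_1,\dots,u_k)$ of words, and it denotes $[x]=\bigcap_i u_i^{-1}L$. Labels are ordered lexicographically, using the order on words. Put $e=(\varepsilon,\dots,\varepsilon)$ and $xa=(u_1a,\dots,u_ka)$, so that $[e]=L$ and $[xa]=a^{-1}[x]$.

The sample *confirms* a pair $(x,v)$ if all the $u_iv$ are in $S^+$; then $v\in[x]$. It *refutes* the pair if some $u_iv$ is in $S^-$; then $v\notin[x]$. In either case it *decides* the pair, and $k$ examples suffice for this.

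Extending the notation of [DLT00], we write $x\prec y$ if there is no $v$ such that $(x,v)$ is confirmed and $(y,v)$ is refuted. Clearly $[x]\subseteq[y]$ implies $x\prec y$.

Let $r=r_k(L)$. For a $k$-prime $P$, let $x_P$ be the least label denoting $P$. Let $v_P$ be the least word of $P$ that lies in no strictly smaller member of $\mathcal R_k$. Let $V$ consist of $\varepsilon$, the words $v_P$, and the words $\min(P\triangle Q)$ for distinct $k$-primes $P,Q$.

There are at most $r-1$ words of the last kind when $r\ge1$. Indeed, sort the characteristic sequences of the primes lexicographically. The first difference of any two of them is then the first difference of two consecutive ones.

**Definition 4.** *A sample of $L$ is* $k$-characteristic *if*

- *(C1) it decides $(x_P,v)$ for every $k$-prime $P$ and every $v\in V$;*
- *(C2) for every $k$-prime $P$ and every label $y$ of the form $e$, $x_Q$ or $x_Qa$ with $P\not\subseteq[y]$, it decides $(x_P,w)$ and $(y,w)$, where $w=\min(P\setminus[y])$.*

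There is such a sample with at most $k(2|\Sigma|+6)r^2$ examples.

Let $d(L)$ be the least $d$ such that every set $u^{-1}L$ and every set $Lv^{-1}$ is defined by a word of length at most $d$. The components of $x_P$ have length at most $d(L)$, by minimality. So do the words of $V$ and the words $w$, because membership of $v$ in a Boolean combination of residuals depends only on $Lv^{-1}$. The required examples therefore have length at most $2d(L)+1$.

### 5.2 The Algorithm

The algorithm selects a set $U$ of labels from $pref(S^+)^k$, where $pref(S^+)$ is the set of prefixes of the positive examples. For a label $x\in pref(S^+)^k$, put $D(x)=\{y\in U\mid y\prec x\}$. Call $x$ *new* if, for some $v$, $(x,v)$ is confirmed and $(y,v)$ is refuted for all $y\in D(x)$. This is the negation of the $\oplus$ test of [DLT00].

> **Input:** a sample $S$.
>
> **Selection phase.** Set $U=\emptyset$. While there is a new label:
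>
> 1. Choose a new label $x_0$ with $|D(x_0)|$ minimum. Let $C$ be the set of new labels $x$ with $D(x)=D(x_0)$.
> 2. While some word is confirmed for one label of $C$ and refuted for another, take the least such word $v$, and keep in $C$ only the labels for which $v$ is refuted.
> 3. Add the least label of $C$ to $U$.
>
> **Construction phase.** Take $U$ as the set of states. Make $x$ initial if $x\prec e$, and terminal if $(x,\varepsilon)$ is confirmed. Put $y$ in $\delta(x,a)$ if $y\prec xa$.
>
> **Output:** this automaton if it is consistent with $S$, and the prefix tree of $S^+$ otherwise.

### 5.3 Results

**Theorem 4.** *The algorithm runs in polynomial time and returns an automaton consistent with $S$. If $S$ is $k$-characteristic for $L$, it returns $A_k(L)$.*

*Proof.* A label of $U$ is never new, since $x\prec x$. Each pass of step 2 makes $C$ smaller without emptying it. There are polynomially many labels, and only suffixes of positive examples need to be tried as words $v$. This gives the time bound. Consistency is enforced at the output.

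Let $S$ be $k$-characteristic. We show by induction that $U$ consists of labels $x_P$. Call a prime $P$ *known* if $x_P\in U$. We use two facts.

(i) If $P$ is unknown, then $D(x_P)=\{x_Q\in U\mid Q\subseteq P\}$ by (C2). By (C1), the word $v_P$ shows that $x_P$ is new.

(ii) If $x$ is new because of $v$, then $v$ lies in a prime $P\subseteq[x]$. This prime is unknown: otherwise $x_P\in D(x)$, and $(x_P,v)$ would be refuted.

So the selection phase stops exactly when all primes are known.

Consider $x\in C$ after step 1, and an unknown prime $P\subseteq[x]$. By (i), $x_P$ is new and $D(x_P)\subseteq D(x)$. Minimality gives $D(x_P)=D(x)$, so $x_P\in C$. Moreover, every known prime $Q\subseteq[x]$ has $x_Q\in D(x)=D(x_P)$, and hence $Q\subseteq P$. Together with (ii), this proves:

(∗) For each $x\in C$, the language $[x]$ is the non empty union of the unknown primes it contains, and the labels $x_P$ of these primes are in $C$.

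Step 2 preserves (∗). Let $v$ be the chosen word. By (∗), there are primes $P\ni v$ and $Q\not\ni v$ with $x_P,x_Q\in C$. The word $\min(P\triangle Q)$ is at most $v$, and by (C1) it is decided in opposite ways for these two labels. So it equals $v$, and $v\in V$. If a label $x$ is kept, no prime inside $[x]$ contains $v$. By (C1), the labels of its unknown primes are kept too.

When step 2 ends, (C1) shows that $C$ contains the label $x_P$ of only one prime. By (∗), all labels of $C$ denote $P$, so step 3 adds $x_P$. This completes the induction. Finally, (C1) and (C2) make every test of the construction phase exact. □

*Example 2.* Take $k=2$ and $M=M_{1,n}$. Every residual of $N_{1,n}$, $N_{1,n}^R$ or $T_n$ is defined by a word of length at most $n+2$. With the mirror symmetry of $M$, this gives $d(M)\le n+3$. So $M$ is learned from $O(n^4)$ examples of length $O(n)$. By Corollary 1, a polynomial time learner that returns a DFA, an RFSA, the mirror of either, or a weighted automaton over a field needs a sample of size $2^{\Omega(n)}$ just to write its answer.

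## 6 Remarks and Conclusion

Theorems 1 to 3 settle the question for constructions given by Boolean operations on residuals. Those that stay within a polynomial of the canonical RFSA are exactly the $A_k$, and each of them is exponentially improved by the next.

The hierarchy does not reach the conciseness of arbitrary NFA, even if the level may depend on the language. Take $aN_{m,n}a\cup cT_mc$ with $n=m^2(2m+1)$. It has an NFA with $O(m^3)$ states. By the argument for (3), Theorem 2 gives $r_j\ge2^m$ for $j\le m$, and Lemma 2 gives $r_j\ge2^m-1$ for $j\ge m$.

Theorem 4 bounds the number of examples by a polynomial in $r_k$, but it bounds their length only through $d(L)$. We therefore make no claim of identification from polynomial data in the sense of [Hig97], which already fails for RFSA [DLT04].

We leave open the best exponent in Theorem 1 when $k$ does not divide $m$. In the first such case, the largest possible $r_3$ lies between $r_2^{3/2}$ and $r_2^2$, up to constant factors.
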